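# The Volume under the Per-Class nDCG Surface: An Area Theorem, a Row–Column Duality, and an Eulerian Chance Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Recall and specificity trace the ROC curve as a threshold moves, and the area under that curve is a concordance probability. Per-class nDCG was recently proposed as their counterpart for ranking. We ask what surface it traces when the scores of the labels are shifted against one another, and what the volume under that surface means.

Draw one positive example and one random reading depth for each label. For every label matrix, score matrix and discount, the volume equals the probability that some shift brings every label within its depth. For the logarithmic discount it is also the success rate of a forced-choice matching task. The earlier area theorems known to us cover only top-1 recall.

On square one-to-one data, ranking along rows and along columns always gives the same volume if and only if the decrements of the discount form a geometric progression. The chance level is distribution-free, and for top-$k$ recall it is given by the Eulerian numbers. For the logarithmic discount the volume can be estimated to additive error in polynomial time, whereas for top-2 recall this is as hard as solving mean-payoff games.

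**Keywords:** classifier evaluation, nDCG, AUC, volume under the surface, row–column duality, Eulerian numbers

## 1 Introduction

The usefulness of AUC rests on the agreement of two descriptions. Geometrically, it is the area dominated by the pairs of recall and specificity that a classifier can reach. Probabilistically, it is the chance that a random positive outscores a random negative. The first description explains why AUC summarises all operating points. The second supplies its estimator and its chance level.

Prati and Johari (2026) introduce *per-class nDCG*, the mean discounted rank of a label within the examples to which it is relevant. They present the vector of these values as the ranking analogue of recall and specificity. Their experiments also show that it depends heavily on the relative levels of the score columns, to which per-class AUC is insensitive. We read this as dependence on an operating point. Adding an offset to each column moves the per-class nDCG vector and leaves every per-class ROC curve unchanged. Does the surface traced in this way have an area theorem?

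This paper shows that it does, and establishes the following results.

- The volume under the surface is a probability involving one positive example per label (Theorem 6). The identity is exact in finite samples and needs no assumption on the classifier or on label dependence. For the usual nDCG discount it takes a forced-choice form (Theorem 9).
- The row and column axes give equal volumes on all square one-to-one data for exactly one family of discounts (Theorem 13). The family contains the linear and geometric discounts. With four or more labels it excludes the logarithmic one.
- Averaged over the row permutations of any generic square matrix, the volume is that of a fixed polytope (Theorem 15). This yields an Eulerian statistic for every such matrix, and a multiclass AUC whose chance level is always $1/2$.
- Estimating the volume is easy for the logarithmic discount and hard for a cut-off at rank two, in the sense of Theorem 18.

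Section 2 defines the surface and Section 3 discusses earlier work. Sections 4–7 develop the four results. Section 8 compares the standard discounts and Section 9 concludes.

## 2 Background: The Per-Class nDCG Surface

### 2.1 Ranks, Discounts, and Offsets

Let $Y\in\{0,1\}^{n\times m}$ be a label matrix with $m\ge2$ and no zero column. Let $S\in\mathbb R^{n\times m}$ be a score matrix. Write $Q_j$ for the law of the row $S_i$ when $i$ is uniform among the examples with $Y_{ij}=1$. Our results hold for arbitrary Borel probability measures $Q_1,\dots,Q_m$ on $\mathbb R^m$, so they cover populations as well as samples.

A *discount* is a sequence $1=w(1)\ge\dots\ge w(m)\ge0$, and we put $w(m+1)=0$. The rank of label $j$ in a score row $s$ is
$$\rho_j(s)=|\{l:s_l\ge s_j\}|.$$

**Definition 1 (Volume under the surface).** For offsets $t\in\mathbb R^m$, put
$$N_j(t)=\mathbb E_{s\sim Q_j}\,w\bigl(\rho_j(s+t)\bigr).$$
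The *attainable region* and its volume are
$$R_w=\bigcup_{t\in\mathbb R^m}\prod_{j=1}^m[0,N_j(t)),\qquad V_w=\operatorname{vol}R_w.$$

Without ties, $N_j(t)$ is the per-class nDCG of Prati and Johari for the shifted scores. We give tied labels their worst position. On a finite sample this is the same as allowing only tie-free offsets, because a small perturbation removes all ties without increasing any rank. If $S$ holds log-probabilities, offsets act as class weights. Replicating all the positives or all the negatives of label $j$ leaves $Q_j$ unchanged, so $V_w$ is built from skew-invariant per-class ingredients.

**Example 2 (Running example).** We use the data of Prati and Johari, with examples $e_1,\dots,e_4$:
$$Y=\begin{pmatrix}1&1&0\\1&0&1\\0&1&0\\0&1&0\end{pmatrix},\qquad S=\begin{pmatrix}.7&.6&.1\\.6&.1&.4\\.8&.2&.7\\.4&.3&.2\end{pmatrix}.$$
Take $w=(1,1,0)$, which gives top-2 recall. Then $N(0)=(1,\frac23,1)$ and $N(0,.7,.3)=(\frac12,1,1)$. The vector $(1,1,1)$ is unattainable: it requires label 2 to be last in $e_2$, which makes it last in $e_3$ too. Hence $R_w$ is the union of two boxes, and $V_w=\frac23+\frac12-\frac13=\frac56$. The region is not convex.

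### 2.2 Square Matrices and Discordant Cycles

Let $A$ be an $m\times m$ matrix whose row $A_j$ scores a positive example of label $j$. Write $v_w(A)$ for the volume of this one-to-one data set, in which $Y$ is the identity matrix.

**Definition 3 (Feasibility and discordance).** For depths $k\in[m]^m$, the pair $(A,k)$ is *feasible* if some $t$ satisfies $\rho_j(A_j+t)\le k_j$ for all $j$. The *margin* of a simple directed cycle $c$ on $[m]$, of length at least two, is
$$\sum_{j\to l\in c}(A_{jj}-A_{jl})=\sum_{j\to l\in c}(A_{ll}-A_{jl}).\tag{1}$$
The cycle is *discordant* if its margin is at most zero.

The left side of (1) compares entries within rows, and the right side compares them within columns. The next lemma is the standard criterion for difference constraints.

**Lemma 4 (Offsets and cycles).** Let $G$ be a loopless digraph on $[m]$. Some $t$ satisfies $A_{jj}+t_j>A_{jl}+t_l$ on every arc $j\to l$ of $G$ if and only if $G$ contains no discordant cycle.

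*Proof.* Summing around a cycle gives necessity. For sufficiency, give each arc the length $A_{jj}-A_{jl}-\varepsilon$, with $\varepsilon>0$ so small that no cycle has negative length. Let $t_l$ be the least length of a walk ending at $l$, the empty walk included. Then $t_l\le t_j+A_{jj}-A_{jl}-\varepsilon$ on every arc. ∎

Thus $(A,k)$ is feasible exactly when all discordant cycles can be destroyed by deleting at most $k_j-1$ outgoing arcs at each vertex $j$.

## 3 Related Work

Three threads of earlier work bear on the question.

### 3.1 Area Theorems and ROC Volumes

The binary area theorem is due to Green (see Green and Swets, 1966) and Bamber (1975). Scurfield (1996, 1998) related the volumes of multiclass ROC surfaces to forced-choice tasks, and He and Frey (2008) studied the three-class ideal observer. Landgrebe and Duin (2006) considered the volume under the class recalls of a weighted classifier. The closest recent work is by Feng et al. (2026), who express the volume of the optimal surface for any number of classes through a maximum over permutations.

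These results concern correct-classification rates, which correspond to $w(r)=\mathbf 1[r=1]$. We claim no novelty for that case. The volume of Ferri et al. (2003), which uses all off-diagonal error rates, is a different object.

### 3.2 Ranking Evaluation

Reading a discount as the survival function of a user's depth is standard (Moffat and Zobel, 2008; Carterette, 2011). Hand and Till (2001) and Kleiman and Page (2019) extend AUC by averaging over pairs of classes. Wu and Zhou (2017) relate row and column measures to two kinds of margin. The duality of Prati and Johari (2026) says that per-class nDCG and AUC share the form of a conditional mean. Ours is a numerical equality between the axes, with an exact condition for its validity.

### 3.3 Lattices, Polytopes, and Games

Lemma 5 uses closure under coordinatewise minima, as in least-element theory (Cottle and Veinott, 1972). Its conclusion resembles the equivalence of threshold and live-edge models in Kempe et al. (2003).

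The polytopes of Section 6 are known (Postnikov, 2009; Behrend et al., 2022), as is their connection with Eulerian numbers (Stanley, 1977). Our coefficient comparison there is the usual polarisation device for mixed volumes. Section 7 relies on the equivalence of mean-payoff games and min–max constraint systems (Möhring et al., 2004; Bezem et al., 2008; Atserias and Maneva, 2011).

## 4 The Area Theorem: Volume as a Probability

### 4.1 A Coverage Lemma

Say that an open set $C\subseteq\mathbb R^m$ *favours $j$* if
$$t\in C\ \text{ and }\ t'_l-t'_j\le t_l-t_j\text{ for all }l\quad\Longrightarrow\quad t'\in C.$$
For a random set of this kind we assume that the events $\{t\in C\}$ are measurable. Its *coverage function* is $t\mapsto\mathbb P(t\in C)$.

**Lemma 5 (Coverage determines intersection).** Let $C_1,\dots,C_m$ be independent random open sets, with $C_j$ favouring $j$. Then $\mathbb P(\bigcap_jC_j\ne\emptyset)$ depends only on their coverage functions.

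*Proof.* A set that favours $l$ is invariant under adding a constant to all coordinates. It is also closed under the coordinatewise minimum $\wedge$. Indeed, if $u=t\wedge t'$ and, say, $u_l=t_l$, then $u_i-u_l\le t_i-t_l$ for all $i$.

Fix $j$, condition on the other sets, and put
$$D=\{t\in\mathbb Q^m:t_j=0,\ t\in C_l\text{ for all }l\ne j\}.$$
By openness and invariance under constants, the full intersection is nonempty exactly when $C_j$ meets $D$. In particular, this event is measurable.

Suppose $D$ is nonempty, and enumerate it as $t^1,t^2,\dots$. The points $u^i=t^1\wedge\dots\wedge t^i$ belong to $D$. On the hyperplane $t_j=0$, the set $C_j$ is closed downwards. Hence the events $\{u^i\in C_j\}$ increase to $\{C_j\cap D\ne\emptyset\}$, and the conditional probability of the latter is
$$\sup_{t\in D}\mathbb P(t\in C_j).$$
If $D$ is empty, the conditional probability is zero. We may therefore replace $C_j$ by any independent set that favours $j$ and has the same coverage function. Do this for $j=1,\dots,m$ in turn. ∎

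### 4.2 The Volume Identity

From now on, the *sampled matrix* $A$ has independent rows $A_j\sim Q_j$. The *depths* $K_1,\dots,K_m\in[m]$ are independent of $A$ and of one another, with $\mathbb P(K_j\ge r)=w(r)$.

**Theorem 6 (Area theorem).** For every discount and all $Q_1,\dots,Q_m$,
$$V_w=\mathbb P\bigl((A,K)\text{ is feasible}\bigr)=\mathbb E\,v_w(A).$$

*Proof.* Let $Z$ be uniform on $[0,1]^m$, and define
$$C_j=\{t:N_j(t)>Z_j\},\qquad C'_j=\{t:\rho_j(A_j+t)\le K_j\}.$$
The function $t\mapsto\rho_j(s+t)$ is upper semicontinuous, and it is a non-decreasing function of the differences $t_l-t_j$. By Fatou's lemma, $N_j$ is lower semicontinuous. Both sets are therefore open and favour $j$.

Both have coverage function $N_j$. The sets $C_j$ have a common point exactly when $Z\in R_w$. The sets $C'_j$ have one exactly when $(A,K)$ is feasible. Lemma 5 gives the first equality.

Applied to point masses, that equality reads
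$$v_w(A)=\sum_{k:\,(A,k)\text{ feasible}}\ \prod_{j}\bigl(w(k_j)-w(k_j+1)\bigr).\tag{2}$$
Taking expectations gives the second equality. ∎

The offsets that define $R_w$ are shared by the whole data set, whereas each sampled matrix receives its own. The theorem says that this freedom gains nothing on average.

In Example 2 there are six sampled matrices. The four that omit $e_3$ are feasible with $t=0$. The triple $(e_1,e_3,e_2)$ is feasible with $t=(0,.7,.3)$, and $(e_2,e_3,e_2)$ is infeasible. This gives $5/6$ again.

**Corollary 7 (Two labels, and estimation).**

(a) For $m=2$, we have $V_w=1-(1-w(2))^2(1-\mathrm{AUC})$, where $\mathrm{AUC}=\mathbb P(A_{11}-A_{12}>A_{21}-A_{22})$.

(b) Draw independent samples of sizes $n_j$ from the laws $Q_j$. The empirical volume $\hat V_w$ is unbiased, and
$$\mathbb P(|\hat V_w-V_w|\ge\varepsilon)\le2\exp\bigl(-2\varepsilon^2\min_jn_j\bigr).$$

*Proof.* (a) Feasibility fails exactly when $K_1=K_2=1$ and the only cycle is discordant.

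(b) By Theorem 6, $\hat V_w$ is an $m$-sample U-statistic with kernel $v_w\in[0,1]$. It is an average, over within-sample permutations, of means of $\min_jn_j$ independent copies of $v_w(A)$. Jensen's inequality transfers the moment-generating-function bound of Hoeffding (1963) to this average. ∎

### 4.3 The Forced-Choice Form

For many discounts, the search for offsets can be replaced by an assignment problem.

**Definition 8 (Menu discount).** A discount is a *menu discount* if some exchangeable random subset of $m-1$ items avoids any given $r-1$ of them with probability $w(r)$, for every $r\in[m]$. The *menu* of row $j$ is $\{j\}\cup G_j$, where $G_j\subseteq[m]\setminus\{j\}$ has this law. Menus are drawn independently of one another and of $A$.

Every discount of the form $w(r)=\mathbb E\,\xi^{r-1}$, with $\xi\in[0,1]$, qualifies: draw $\xi$, then omit each item independently with probability $\xi$. A constant $\xi$ gives the geometric discount, and a uniform $\xi$ gives $1/r$.

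For the logarithmic discount, let $a$ be exponential with rate $\ln2$. Given $a$, let $-\ln\xi$ be gamma with shape $a$ and rate 2. Then
$$\mathbb E\,\xi^{r-1}=\int_0^\infty(\ln2)\,2^{-a}\Bigl(\frac2{r+1}\Bigr)^a\,da=\frac1{\log_2(r+1)}.$$
The linear discount $(m-r)/(m-1)$ also qualifies, with $G_j$ a single uniformly chosen label.

**Theorem 9 (Forced choice).** For a menu discount, $V_w$ is the probability that the identity uniquely maximises $\sum_jA_{j,\sigma(j)}$ among the permutations $\sigma$ that give each row a label from its menu.

*Proof.* The open set
$$C''_j=\{t:A_{jj}+t_j>A_{jl}+t_l\text{ for all }l\in G_j\}$$
favours $j$. It contains $t$ exactly when $G_j$ avoids the $\rho_j(A_j+t)-1$ other labels that score at least as high as $j$. Its coverage function is therefore $N_j$.

By Lemmas 5 and 4, $V_w$ is the probability that the digraph $G$ with out-neighbourhoods $G_j$ has no discordant cycle. The admissible permutations are the products of disjoint cycles of $G$. Each such cycle lowers the total score by its margin, which proves the claim. ∎

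**Remark 10 (True probabilities are optimal).** Suppose the label probabilities $\eta_j(x)$ are positive and their assignment products are almost surely untied. Shuffle the $m$ sampled examples, keeping their menus attached. The probability of a menu is the same whichever of its members is the true label. The posterior probability of an admissible matching is therefore proportional to the product of the matched $\eta$ values. Thus the scores $\log\eta_j(x)$ implement the Bayes rule for the task, and they maximise $V_w$ for every menu discount.

## 5 Row–Column Duality: When the Two Volumes Agree

For one-to-one data, such as queries paired with documents, $v_w(A^\top)$ is the volume on the column axis. Offsets are added to rows, and each diagonal entry is ranked within its column. The measure being traced is then the column-nDCG of Prati and Johari.

### 5.1 The Cycle Expansion

For $1\le r\le m-1$, let $\delta_r=w(r)-w(r+1)$. Put $p_0=1$ and, for $1\le d\le m-1$,
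$$p_d=\sum_{i=0}^d(-1)^i\binom diw(i+1)=\sum_{i=0}^{d-1}(-1)^i\binom{d-1}i\delta_{i+1}.\tag{3}$$

**Proposition 11 (Cycle expansion).** For every discount,
$$v_w(A)=\sum_F(-1)^{|F|}\prod_jp_{d_j^+(F)},\qquad v_w(A^\top)=\sum_F(-1)^{|F|}\prod_jp_{d_j^-(F)}.\tag{4}$$
Here $F$ ranges over the sets of discordant cycles of $A$. The numbers $d_j^+(F)$ and $d_j^-(F)$ are the out-degree and in-degree of $j$ in the union of those cycles.

*Proof.* For a menu discount, inclusion–exclusion shows that $p_d$ is the probability that $G_j$ contains $d$ given labels. A second inclusion–exclusion, over the discordant cycles contained in $G$, gives the first formula.

By (2) and (3), both sides of that formula are polynomials in $(w(2),\dots,w(m))$. Menu discounts include the convex hull of the curve $(\gamma,\dots,\gamma^{m-1})$, $0\le\gamma\le1$, which has nonempty interior. The formula therefore holds for all discounts.

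By (1), the discordant cycles of $A^\top$ are the reversals of those of $A$. This gives the second formula. ∎

**Example 12 (Running example: every discount).** The triples $(e_1,e_1,e_2)$, $(e_2,e_1,e_2)$ and $(e_2,e_4,e_2)$ each have a single discordant cycle, of length two. The triple $(e_1,e_4,e_2)$ has $(12)$ and $(123)$. The triple $(e_1,e_3,e_2)$ has these and $(23)$, and $(e_2,e_3,e_2)$ has all five cycles. Hence
$$6V_w=6-9p_1^2-4p_1^3+13p_1^2p_2-7p_1p_2^2+p_2^3.$$
Top-2 recall has $(p_1,p_2)=(0,-1)$ and gives $5/6$. The logarithmic discount gives approximately $0.810$.

### 5.2 Characterisation of the Self-Dual Discounts

**Theorem 13 (Row–column duality).** Fix $m\ge2$. The equality $v_w(A)=v_w(A^\top)$ holds for every $A\in\mathbb R^{m\times m}$ if and only if
$$\delta_r=c\,a^{r-1}b^{m-1-r}\qquad(1\le r\le m-1)\tag{5}$$
for some $a,b,c\ge0$, with $0^0=1$.

*Proof of sufficiency.* Suppose $b>0$ and put $\gamma=a/b$. Equation (3) gives $p_d=\delta_1(1-\gamma)^{d-1}$ for $d\ge1$. Consider a union of cycles with $\nu$ vertices and $e$ arcs. Each of its vertices has positive in-degree and out-degree, so both products in (4) equal $\delta_1^\nu(1-\gamma)^{e-\nu}$. The case $b=0$ follows because both sums in (4) are polynomials in $a,b,c$. ∎

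Necessity is proved in Appendix A, by choosing matrices with prescribed discordant cycles.

**Remark 14 (Scope of the duality).** Condition (5) is automatic for $m\le3$. It holds in every dimension for the top-1, linear and geometric discounts. For $m\ge4$ it fails for the logarithmic discount, since $\delta_1\delta_3\approx0.0256$ while $\delta_2^2\approx0.0171$. Under (5), Theorem 6 gives $V_w=\mathbb E\,v_w(A^\top)$ for every label matrix. The row-axis volume is then an average of column-axis volumes.

## 6 The Chance Level: An Eulerian Law

Let $\Pi_w$ be the convex hull of the permutations of $(w(1),\dots,w(m))$, and let
$$P_w=\{z\ge0:z\le z'\text{ for some }z'\in\Pi_w\}.$$
Write $A^\sigma$ for the matrix whose $j$th row is $A_{\sigma(j)}$. Call $A$ *generic* if the $m!$ traces of these matrices are distinct.

**Theorem 15 (Distribution-free chance level).** For every generic $A$ and every discount,
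$$\frac1{m!}\sum_\sigma v_w(A^\sigma)=\operatorname{vol}P_w.$$

*Proof.* First suppose that $Q_1=\dots=Q_m=Q$, where $Q$ has a density and bounded support. The function $h(x)=\max_{z\in\Pi_w}\langle z,x\rangle$ is convex and Lipschitz. At tie-free points its gradient is $(w(\rho_j(x)))_j$. By dominated convergence, $H(t)=\mathbb E\,h(s+t)$ is differentiable, with $\nabla H(t)=N(t)\in\Pi_w$.

Fix $z\in\Pi_w$. The function $g(t)=H(t)-\langle z,t\rangle$ is bounded below by $\langle z,\mathbb Es\rangle$. A minimiser $t_\varepsilon$ of $g(t)+\varepsilon\|t\|^2$ satisfies $\varepsilon\|t_\varepsilon\|^2\le g(0)-\inf g$. Consequently
$$\|N(t_\varepsilon)-z\|=2\varepsilon\|t_\varepsilon\|\longrightarrow0\quad\text{as }\varepsilon\to0.$$
The range of $N$ is thus dense in $\Pi_w$. It follows that $R_w$ lies between $P_w$ and its interior, so $V_w=\operatorname{vol}P_w$.

Now take $Q=\sum_i\lambda_iU_i$, where $U_i$ is uniform on a small ball around $A_i$. By Theorem 6,
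$$\sum_{f:[m]\to[m]}\lambda_{f(1)}\cdots\lambda_{f(m)}\,\mathbb E\,v_w(B^f)=\Bigl(\sum_i\lambda_i\Bigr)^m\operatorname{vol}P_w,$$
where $B^f$ has independent rows with laws $U_{f(1)},\dots,U_{f(m)}$. The two homogeneous polynomials agree on the simplex, so they agree identically. Their coefficients of $\lambda_1\cdots\lambda_m$ give
$$\sum_\sigma\mathbb E\,v_w(B^\sigma)=m!\operatorname{vol}P_w.$$

Each cycle margin of $A^\sigma$ is a difference of two of the distinct traces, so it is nonzero. For small enough balls, $B^\sigma$ and $A^\sigma$ have the same discordant cycles. By (4), they have the same volume. ∎

Define the *minimax rank* of a square matrix by
$$\kappa(A)=\min_t\max_j\rho_j(A_j+t).$$
It is the least depth within which column offsets can bring all the diagonal entries at once.

**Corollary 16 (Eulerian law).** For every generic $A$, the number of permutations $\sigma$ with $\kappa(A^\sigma)=k$ equals the number of permutations of $[m]$ with $k-1$ descents.

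*Proof.* For $w(r)=\mathbf 1[r\le k]$, we have $v_w(A)=\mathbf 1[\kappa(A)\le k]$ and $P_w=\{z\in[0,1]^m:\sum_jz_j\le k\}$. By Laplace's formula (Stanley, 1977), the part of the cube with $k-1\le\sum_jz_j\le k$ has volume $1/m!$ times the stated number. Apply Theorem 15 at $k$ and $k-1$ and subtract, reading both sides as zero at depth 0. ∎

For example, the 120 row orders of any generic $5\times5$ matrix split by minimax rank as $1,26,66,26,1$.

**Remark 17 (A multiclass AUC).** The average of the top-$k$ volumes over $k=1,\dots,m-1$ is
$$\frac{m-\mathbb E\,\kappa(A)}{m-1}.$$
It equals AUC when $m=2$. Suppose the sampled rows are exchangeable and almost surely generic, as for a continuous uninformative classifier. Then $\kappa$ has the Eulerian mean $(m+1)/2$ and variance $(m+1)/12$. The chance level of this average is therefore $1/2$ for every $m$, whereas that of the top-1 volume is $1/m!$.

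## 7 Computation: Smooth Discounts and Cut-Offs

An *atom* is a constraint $z\ge\min(x,y)+c$ on real variables, with $c$ an integer written in binary. Deciding whether a finite system of atoms has a solution is polynomial-time equivalent to solving mean-payoff games (Möhring et al., 2004; Atserias and Maneva, 2011). Up to a change of sign, it is the max-atom problem of Bezem et al. (2008). We know of no polynomial algorithm for it, although a quasipolynomial one has been announced (OpenAI, 2026).

**Theorem 18 (Complexity).**

(a) For a menu discount, $V_w$ can be estimated within $\varepsilon$, with probability $1-\alpha$, from $O(\varepsilon^{-2}\log(2/\alpha))$ draws of rows and menus. Each draw is processed in $O(m^3)$ arithmetic operations.

(b) Deciding feasibility of $(A,k)$ for rational $A$ is polynomial-time equivalent to solving mean-payoff games. This remains true when all $k_j=2$. Hence approximating the top-2 volume within $1/3$ is at least as hard as solving these games.

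*Proof.* (a) For each draw, an all-pairs shortest-path computation tests whether $G$ has a cycle of non-positive margin. Theorem 9 and Hoeffding's inequality give the bound.

(b) The two reductions are given in Appendix B. The last claim follows because the top-2 volume of a square matrix is $\mathbf 1[\kappa(A)\le2]$. ∎

## 8 Synthesis across Discounts

The area theorem and the chance law hold for every discount. Table 1 lists the properties that depend on the discount.

| Discount $w(r)$ | Other labels on the menu | Row volume = column volume | Additive estimation |
|---|---|---|---|
| $\mathbf 1[r=1]$ | all | yes | polynomial |
| $(m-r)/(m-1)$ | one at random | yes | polynomial |
| $\gamma^{r-1}$ | independent inclusion | yes | polynomial |
| $1/\log_2(r+1)$, $1/r$ | mixture of independent inclusions | not always | polynomial |
| $\mathbf 1[r\le2]$ | no menu form | not always | mean-payoff hard |

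*Table 1: The standard discounts for $m\ge4$. The last has no menu form because $w(2)=1$ would force every $G_j$ to be empty.*

The three descriptions of $V_w$ have a common source. A level set of $N_j$, a random depth and a random menu each define a random set of offsets with coverage function $N_j$. Lemma 5 makes them interchangeable. Level sets give the geometry, depths give the U-statistic, and menus give the duality and the algorithm.

## 9 Conclusion

The analogy between per-class nDCG and the pair of recall and specificity extends to the area theorem. The volume under the surface is a probability involving one example per label, and it has an exact chance level. For precisely the discounts in (5), it can be read along either axis.

Several questions remain. First, the volume depends on the scale on which offsets are added, and our proof does not cover arbitrary increasing transformations of the columns. Second, volumes can be exponentially small in $m$, so an estimator with small relative error would be more useful than Theorem 18(a) for large label sets. Third, Corollary 16 calls for a bijective proof. Finally, we have not evaluated these summaries on benchmark data.

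## Appendix A: Proof of Necessity in Theorem 13

For a loopless digraph $D$ on $[m]$, let $A^D$ have entries $0$ on the diagonal, $1$ on the arcs of $D$, and $-m$ elsewhere. Cycles of $D$ have negative margin, and all other cycles have positive margin. Assume that the row and column volumes always agree. We may take $m\ge4$.

**Case 1: $\delta_1>0$.** Put $\theta=p_2/p_1$. We show by induction that $p_d=p_1\theta^{d-1}$ for $1\le d\le m-1$. This is clear for $d\le2$.

For $d\ge3$, let $D$ consist of the arcs $1\to l$ for $2\le l\le d+1$ and the path $2\to3\to\dots\to d+1\to1$. It has exactly $d$ cycles, one for each arc leaving vertex 1.

Consider a union of $s\ge1$ of these cycles, with $\nu$ vertices. It has out-degree $s$ at vertex 1 and out-degree 1 elsewhere. It has in-degree 2 at $s-1$ vertices and in-degree 1 elsewhere. Its two products in (4) are therefore
$$p_sp_1^{\nu-1}\qquad\text{and}\qquad p_2^{s-1}p_1^{\nu-s+1}.$$
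They agree for $s<d$ by induction. Equality of the volumes forces them to agree for the single term with $s=d$, which gives $p_d=p_1\theta^{d-1}$.

Inverting the triangular system (3) yields $\delta_r=\delta_1(1-\theta)^{r-1}$. Since $1-\theta=\delta_2/\delta_1\ge0$, this has the form (5).

**Case 2: $\delta_1=0$.** If $\delta_1=\dots=\delta_{m-2}=0$, then (5) holds with $b=0$. Otherwise let $s$ be the least index with $\delta_s>0$, so that $2\le s\le m-2$. Every depth is at least $s$, and all depths equal $s$ with positive probability.

Let $D$ be the complete digraph on $[s+2]$ without the arcs $2\to1$, $3\to1$ and $4\to2$. Each of these $s+2$ vertices has out-degree at least $s$. Deleting at most $s-1$ outgoing arcs at each therefore leaves a cycle. By (2), $v_w(A^D)<1$.

On the other hand, every vertex receives at most $s-1$ arcs from larger vertices. Deleting those arcs leaves an acyclic digraph. The transpose of $A^D$ is thus feasible whenever all depths are at least $s$, and its volume is 1. This is a contradiction. ∎

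## Appendix B: Proof of Theorem 18(b)

**From feasibility to atoms.** Scale $A$ to have integer entries. Positive margins are then at least 1, so the proof of Lemma 4 works with $\varepsilon=1/m$. Hence $(A,k)$ is feasible exactly when some $t$ satisfies
$$t_j\ge\tfrac1m+\bigl(\text{the }k_j\text{th largest of }A_{jl}-A_{jj}+t_l,\ l\ne j\bigr)$$
for every $j$ with $k_j<m$.

A sorting network computes each right-hand side with $O(m^2)$ minimum and maximum gates. Introduce a variable for each wire, and require it to be at least the value of the input or gate that feeds it. An input or minimum gate needs one atom, and a maximum gate needs two. Since the gates are monotone, solvability is preserved. Scaling by $m$ makes all constants integral.

**From atoms to feasibility at depth two.** We may assume that $x$ and $y$ are different variables in every atom. To arrange this, give each variable a primed twin and replace each atom by
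$$z\ge\min(x,y')+c,\qquad z'\ge\min(x,y')+c.$$
An old solution extends by copying values. A new solution gives an old one by taking the minimum of each pair of twins.

Suppose there are now $q$ variables and that $|c|\le W$ throughout, with $W\ge1$. Put $\varepsilon=1/q$. Create one label for each variable and two labels for each atom. Give $A$ a zero diagonal. For each label $\beta$ of the atom $z\ge\min(x,y)+c$, set
$$A_{\beta x}=A_{\beta y}=c-\varepsilon,\qquad A_{z\beta}=0.$$
Set all remaining entries to $-(q+4)W$.

Suppose $t$ gives every diagonal entry rank at most two. For each atom, row $z$ gives $t_z>t_\beta$ for at least one of its two labels $\beta$. Row $\beta$ then gives $t_\beta>t_u+c-\varepsilon$ for some $u\in\{x,y\}$. Select the constraint $z\ge u+c$. Around any simple cycle of selected constraints, $\sum c<q\varepsilon=1$, so $\sum c\le0$ by integrality. The selected difference constraints are therefore solvable, and so are the atoms.

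Conversely, suppose the atoms have a solution, and select a minimising variable in each. The resulting difference constraints have no positive cycle. Longest walks give a solution $X$ with values in $[0,qW]$. Put
$$t_x=X_x,\qquad t_\beta=\min(X_x,X_y)+c-\varepsilon/2.$$
These offsets differ by less than $(q+4)W$, so every entry equal to $-(q+4)W$ remains below its row's diagonal entry after shifting. In row $z$, each label $\beta$ with $A_{z\beta}=0$ has $t_\beta<t_z$. In row $\beta$, the diagonal entry exceeds at least one of the entries $x$ and $y$. All diagonal ranks are thus at most two. ∎
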